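\documentclass[aps,prl,reprint,amsmath,amssymb,nofootinbib]{revtex4-2}

\usepackage[T1]{fontenc}
\usepackage{amsthm}
\usepackage{mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\XX}{\mathcal{X}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\FF}{\mathbb{F}_2}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclarePairedDelimiter{\ceil}{\lceil}{\rceil}
\DeclarePairedDelimiter{\floor}{\lfloor}{\rfloor}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\ketbra}[1]{\ket{#1}\!\bra{#1}}
\newcommand{\prlheading}[1]{\par\medskip\noindent\textit{\textbf{#1.}}\textbf{---}\ignorespaces}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}

\begin{document}

\title{Universal entanglement distillation without tomography}
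\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof that a single sequence of protocols, using local operations and two-way classical communication and announcing its output length, attains every rate below the distillable entanglement on independent copies of any unknown bipartite state of a fixed finite dimension. This theorem is due to Tirone \emph{et al.} and, independently, to Takagi \emph{et al.}, whose proofs both begin by estimating the state. Our protocol estimates nothing. It keeps a list of distillation routines that check their own output, runs the one that promises the highest rate, and deletes it if it aborts. The analysis consists of one elementary hashing lemma and union bounds. It also shows that the error vanishes uniformly over all inputs, independent or not, and it carries over to separable infinite-dimensional systems and to the distillation of GHZ states.
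\end{abstract}

\maketitle

\prlheading{Introduction}
Distant laboratories usually share entanglement in a noisy form, whereas most applications call for pure Bell pairs, or ebits. \textit{Entanglement distillation}~\cite{BBPSSW,BDSW} converts the former into the latter by local operations and classical communication (LOCC). The best asymptotic yield per copy of a state $\rho$ is its distillable entanglement $E_d(\rho)$, whose definition lets the protocol be tailored to $\rho$. Protocols that need no description of the state have been found for pure states~\cite{MH}, for Bell-diagonal states~\cite{BCS}, at rates given by the coherent information~\cite{BBJ,Rizzo}, and under non-entangling operations~\cite{LRT}; see Ref.~\cite{BL} for related tasks with correlated sources.

Tirone, Mele, Giovannetti, and Lami~\cite{TMGL} and Takagi, Watanabe, Matsuura, Arai, and Hayashi~\cite{TWMAH} recently proved that LOCC attains the full rate $E_d(\rho)$ on independent copies of an unknown finite-dimensional state. Both proofs start with tomography, and must then show that a protocol chosen for the estimate works on the true state. Reference~\cite{TMGL} does so through uniform hashing of isotropic states, a local robustness lemma, countable covers by balls, and a diagonal schedule matching the tomographic accuracy to the radii of the balls. Reference~\cite{TWMAH} uses state merging for compound sources~\cite{BBJ}, the regularized formula for $E_d$~\cite{DW}, the uniform convergence of that formula on compact sets of full-rank distillable states, and a perturbation argument for states of lower rank.

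We prove the same theorem with no estimation stage. The observation is that random hashing detects its own failure: whatever the input, it is very unlikely to report success while delivering bad pairs. Trying an unsuitable routine therefore costs some copies, but does not spoil the output. Alice and Bob can simply run the most ambitious routine on a list until it aborts, and then pass to the next. Each routine wastes at most one batch of copies, and a suitable routine is unlikely ever to be deleted. The proof needs no entropies and no quantitative continuity bounds, and all batch sizes and list lengths are explicit.

The ingredients have earlier sources. Hashing is due to Bennett \emph{et al.}~\cite{BDSW} and was used to verify ebits by Lo and Chau~\cite{LC}. Our Lemma~\ref{lem:hash}, which we prove in full, is essentially the version that Ostrev~\cite{Ostrev} developed for key distribution. Following a finite-block protocol by hashing goes back at least to Rains~\cite{Rains} and also underlies the robustness lemma of Ref.~\cite{TMGL}. From Ref.~\cite{TMGL} we also take the idea of a growing part of a countable list of protocols. Keeping a hypothesis until it is refuted is a familiar rule in learning and in universal communication~\cite{Gold,GJS}, and its optimistic form is analyzed by Sunehag and Hutter~\cite{SH}. Our contribution is to combine this rule with hashing so that the state never has to be learned.

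\prlheading{Preliminaries}
Alice and Bob hold systems $A$ and $B$, each with Hilbert space $\mathbb C^d$. We write $\Phi$ for the projector onto $(\ket{00}+\ket{11})/\sqrt2$. The quantity $E_d(\rho)$ is the supremum of the rates $R\ge0$ for which some LOCC channels $\Gamma_k$ satisfy $\|\Gamma_k(\rho^{\otimes k})-\Phi^{\otimes\ceil{Rk}}\|_1\to0$ as $k\to\infty$. Classical communication may go in both directions, and it supplies shared randomness.

We adopt the model of Ref.~\cite{TMGL}. A \textit{variable-length protocol} $\UU_n$ is an LOCC channel on $A^nB^n$ whose output is a classical number $L_n$, known to both parties, and a fixed finite register of qubit pairs. The first $L_n$ pairs are the declared output, and the rest are padding. For an input state $\xi$, let $p_m\coloneqq\Pr[L_n=m]$, and let $\sigma_m$ be the state of the declared pairs given $L_n=m$. The error is
\begin{equation}
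 \varepsilon_n(\xi)\coloneqq\sum_m p_m\,\frac12\norm{\sigma_m-\Phi^{\otimes m}}_1 .
\end{equation}
The readout $\DD_{n,R}$ returns the first $\ceil{Rn}$ pairs if $L_n\ge\ceil{Rn}$, and a fixed product state otherwise. Convexity and contractivity of the trace distance give
\begin{multline}
 \frac12\norm{\DD_{n,R}\circ\UU_n(\xi)-\Phi^{\otimes\ceil{Rn}}}_1\\
 \le\varepsilon_n(\xi)+\Pr\bigl[L_n<\ceil{Rn}\bigr].
 \label{eq:readout}
\end{multline}

Our building blocks are \textit{routines}: LOCC procedures that publicly either \textit{abort}, or \textit{accept} and output a prescribed number $m$ of qubit pairs. For the analysis only, imagine that a referee tests each accepted output with the measurement $\{\Phi^{\otimes m},\mathbb I-\Phi^{\otimes m}\}$. The routine \textit{errs} if it accepts and the referee obtains the second outcome. Aborting does not count as erring.

\prlheading{Heralded hashing}
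The Bell basis of $M$ qubit pairs is labeled by two strings $a,b\in\FF^M$:
\begin{equation}
 \ket{\Phi_{a,b}}\coloneqq2^{-M/2}\sum_{x\in\FF^M}(-1)^{b\cdot x}\ket{x}\ket{x+a}.
 \label{eq:bell}
\end{equation}
This vector arises from $M$ ebits by the Pauli error $X^aZ^b$ on Bob's side. Hashing corrects the errors in a chosen set and detects the others.

\begin{lemma}[Heralded hashing]\label{lem:hash}
Let $M,s$ be positive integers with $M>2s$, and let $S\subseteq\FF^M$. There is a routine from $M$ qubit pairs to $M-2s$ qubit pairs that, on every input state $\omega$, errs with probability at most $2|S|2^{-s}$ and aborts with probability at most
$\sum_{(a,b)\notin S\times S}\bra{\Phi_{a,b}}\omega\ket{\Phi_{a,b}}$.
\end{lemma}

Alice and Bob measure $s$ random parities of $a$ and $s$ of $b$, and abort unless strings in $S$ explain the results. What matters is that only the second bound depends on $\omega$. This and all later statements are proved in the Supplemental Material below.

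\prlheading{Universal distillation}
Placing a finite-block LOCC channel in front of the hashing routine yields a countable supply of \textit{candidates}. None of them is likely to err, and every state is served well by one of them.

\begin{lemma}[Candidates]\label{lem:cand}
There are block sizes $k_c\ge1$, rates $r_c>0$, and routines $\Lambda_{c,N}$ from $k_cN$ copies of $AB$ to $r_ck_cN$ qubit pairs, for $c,N=1,2,\dots$, with the following properties.
\begin{enumerate}
\item[(a)] On every input, $\Lambda_{c,N}$ errs with probability at most $2^{1-N}$.
\item[(b)] If $0<R<E_d(\rho)$, there are a candidate $c$ with $r_c>R$ and an open set of states $V\ni\rho$ such that, for all $\sigma\in V$ and all $N$, the routine $\Lambda_{c,N}$ aborts on $\sigma^{\otimes k_cN}$ with probability at most $2^{-N}$.
\end{enumerate}
\end{lemma}

We can now define the protocol $\UU_n$. Set $N\coloneqq\floor{n^{1/4}}$.
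\begin{enumerate}
\item List the candidates $c\le N$ that have $k_c\le N$.
\item While the list is nonempty and at least $N^2$ copies are unused, take the listed $c$ with the largest $r_c$, breaking ties by index, and run $\Lambda_{c,N}$ on the next $k_cN$ copies. If it accepts, store its output. If it aborts, delete $c$ from the list.
\item Announce the number $L_n$ of stored pairs and output them, padded with $\ket{00}$ to a total of $\ceil{n\max_{c\le N}r_c}$ pairs.
\end{enumerate}
These instructions refer neither to a state nor to a target rate.

\begin{thm}[Universal entanglement distillation]\label{thm:main}
For each finite $d$, the variable-length LOCC protocols $\UU_n$ satisfy the following, where $N=\floor{n^{1/4}}$.
\begin{enumerate}
\item[(i)] For every state $\xi$ on $A^nB^n$, one has $\varepsilon_n(\xi)\le\sqrt{2n2^{-N}}$.
\item[(ii)] For every state $\rho$ on $AB$ and every $0<R<E_d(\rho)$, there are an open set of states $V\ni\rho$ and an integer $n_0$ such that
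$\Pr[L_n<\ceil{Rn}]\le n2^{-N}$
on the input $\sigma^{\otimes n}$, for all $\sigma\in V$ and $n\ge n_0$.
\end{enumerate}
In particular, for $\rho$, $R$, and $V$ as in (ii),
\begin{equation}
 \lim_{n\to\infty}\sup_{\sigma\in V}\frac12\norm{\DD_{n,R}\circ\UU_n(\sigma^{\otimes n})-\Phi^{\otimes\ceil{Rn}}}_1=0 .
 \label{eq:main}
\end{equation}
\end{thm}

Part (i) is a union bound over at most $n$ runs. For part (ii), the candidate supplied by Lemma~\ref{lem:cand}(b) is unlikely ever to abort. While it remains listed, every run has rate above $R$, and no more than $N^3\le n^{3/4}$ copies are wasted.

Taking $\xi=\rho^{\otimes n}$ and $\sigma=\rho$ gives Theorem~3 of Ref.~\cite{TMGL}, including the detailed version in its supplement. Equation~\eqref{eq:main} also contains the local robustness lemma of that work.

\prlheading{Worst-case family distillation}
For a nonempty family $\XX$ of states on $AB$, let $\hat E_d(\XX)$ be the supremum of the rates that one sequence of LOCC channels achieves with error vanishing uniformly over $\XX$. Since Eq.~\eqref{eq:main} is locally uniform, compactness recovers Theorem~4 of Ref.~\cite{TMGL} with no further construction.

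\begin{thm}[Worst-case distillation]\label{thm:family}
For every nonempty family $\XX$ of states on $\mathbb C^d\otimes\mathbb C^d$, with closure $\bar\XX$,
\begin{equation}
 \hat E_d(\XX)=\min_{\rho\in\bar\XX}E_d(\rho).
\end{equation}
Each positive rate $R$ below this value is achieved by $\DD_{n,R}\circ\UU_n$, which does not depend on $\XX$.
\end{thm}

\prlheading{Discussion}
Universal distillation follows from two facts: ebits can be verified at a small cost in rate, and countably many routines suffice for all states. The only information that steers the protocol is whether each run aborted.

The dimension enters only through the second fact, and the number of parties only through the first. Accordingly, Theorem~\ref{thm:main} extends to separable Hilbert spaces and, with an adjusted constant, to GHZ states of any fixed number of parties (Proposition~\ref{prop:ext}). For GHZ targets, this answers the question about multipartite systems raised in Ref.~\cite{TMGL}.

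Like the earlier proofs, ours is an existence argument. It makes no claim of computational efficiency and gives no quantitative bound on $n_0$ in terms of $\rho$ and $R$. Although the error bound holds for arbitrary inputs, the rate guarantee is proved only for independent, identical copies.

\clearpage
\onecolumngrid
\setcounter{secnumdepth}{1}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\begin{center}
{\large\bfseries Universal entanglement distillation without tomography\\[1ex] Supplemental Material}
\end{center}

Sections~\ref{sec:hash}--\ref{sec:main} contain the entire proof of the main theorem. The last two sections treat families of states and the extensions.

\section{Heralded hashing}\label{sec:hash}

\begin{proof}[Proof of Lemma~\ref{lem:hash}]
Alice and Bob both apply $X^\alpha Z^\beta$, for shared uniformly random $\alpha,\beta\in\FF^M$ that they then forget. This operation multiplies $\ket{\Phi_{a,b}}$ by $(-1)^{\alpha\cdot b+\beta\cdot a}$. On average it therefore erases the off-diagonal entries of $\omega$ in the Bell basis and preserves the diagonal. By linearity, it suffices to analyze the rest of the routine on a single vector $\ket{\Phi_{a,b}}$.

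\step{Step 1: the routine.}
The parties draw a uniformly random invertible $M\times M$ matrix $G$ over $\FF$, and both apply the unitary $\ket x\mapsto\ket{Gx}$. Substituting $y=Gx$ in Eq.~\eqref{eq:bell} shows that the state becomes $\ket{\Phi_{Ga,Hb}}$, where $H\coloneqq(G^{-1})^{\mathsf T}$ is also a uniformly random invertible matrix. This state is a product of $M$ two-qubit Bell states.

They measure the first $s$ pairs in the $Z$ basis and the next $s$ pairs in the $X$ basis. Comparing outcomes reveals bits $1,\dots,s$ of $Ga$ and bits $s+1,\dots,2s$ of $Hb$, and leaves the other pairs untouched. They look for $a',b'\in S$ such that $Ga'$ and $Hb'$ have these same bits, and abort if there are none. Otherwise they take the first such $(a',b')$ in a fixed order and accept, and Bob undoes the Pauli operator $X^{Ga'}Z^{Hb'}$ on the $M-2s$ remaining pairs.

\step{Step 2: the two bounds.}
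If $(a,b)\in S\times S$, the routine cannot abort, which gives the bound on aborting. If it accepts with $(a',b')=(a,b)$, its output is exactly $\Phi^{\otimes(M-2s)}$. Hence it can err only if some $a'\in S\setminus\{a\}$ or some $b'\in S\setminus\{b\}$ matches the observed bits. For a fixed $a'\ne a$, the vector $G(a'-a)$ is uniform among the nonzero vectors, so it vanishes on $s$ given coordinates with probability
\begin{equation}
 \frac{2^{M-s}-1}{2^M-1}\le2^{-s}.
\end{equation}
The same holds for $H(b'-b)$ when $b'\ne b$. A union bound gives $2|S|2^{-s}$, whether or not $a$ and $b$ belong to $S$.
\end{proof}

\section{A countable family of candidates}\label{sec:cand}

\begin{proof}[Proof of Lemma~\ref{lem:cand}]
The LOCC channels from $k$ copies of $AB$ to $\ell$ qubit pairs form a subset of a finite-dimensional normed space, so they have a countable dense subset $\GG_{k,\ell}$. A candidate is a tuple $(k,\ell,u,\Gamma)$, where $k,\ell,u$ are positive integers with $\ell>2u+4$ and $\Gamma\in\GG_{k,\ell}$. Enumerate the candidates in any order as $c=1,2,\dots$, and put
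\begin{equation}
 k_c\coloneqq k,\qquad r_c\coloneqq\frac{\ell-2u-4}{k}.
\end{equation}
The routine $\Lambda_{c,N}$ applies $\Gamma$ to each of $N$ blocks of $k$ copies, and then applies Lemma~\ref{lem:hash} with
\begin{equation}
 M=\ell N,\qquad s=(u+2)N,\qquad
 S=\bigl\{a\in(\FF^\ell)^N:\ a\text{ has at most }uN/\ell\text{ nonzero blocks}\bigr\}.
\end{equation}
On acceptance it outputs $M-2s=r_ck_cN$ pairs.

\step{Step 1: property (a).}
A string in $S$ is specified by its set of nonzero blocks and by the at most $uN$ bits in them. Thus $|S|\le2^N2^{uN}$, and $2|S|2^{-s}\le2^{1-N}$.

\step{Step 2: property (b).}
Choose $\eta>0$ with $R+3\eta<E_d(\rho)$, and set $\ell=\ceil{(R+3\eta)k}$ and $u=\ceil{\eta k}$. As $k\to\infty$, the ratio $(\ell-2u-4)/k$ tends to $R+\eta$, while $4^{-\ell/u}$ tends to a positive constant. By the definition of $E_d$, we can therefore fix a large $k$ and an LOCC channel $\Gamma$ such that
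\begin{equation}
 \frac{\ell-2u-4}{k}>R
 \qquad\text{and}\qquad
 p(\rho)<4^{-\ell/u},
 \qquad\text{where}\quad
 p(\sigma)\coloneqq1-\Tr\bigl[\Phi^{\otimes\ell}\,\Gamma(\sigma^{\otimes k})\bigr].
 \label{eq:good}
\end{equation}
The inequality for $p(\rho)$ is strict, so by density we may take $\Gamma\in\GG_{k,\ell}$. This defines a candidate $c$ with $r_c>R$. The set $V\coloneqq\{\sigma:p(\sigma)<4^{-\ell/u}\}$ is open and contains $\rho$.

Let $\sigma\in V$, and let $(a,b)$ be the outcome of measuring $\Gamma(\sigma^{\otimes k})^{\otimes N}$ in the Bell basis. The labels of the $N$ blocks are independent, and each differs from $(0,0)$ with probability $p(\sigma)$. If $(a,b)\notin S\times S$, there is a set of more than $uN/\ell$ blocks whose labels all differ from $(0,0)$. There are at most $2^N$ sets of blocks, so by Lemma~\ref{lem:hash} and a union bound the routine aborts with probability at most
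\begin{equation*}
 2^Np(\sigma)^{uN/\ell}\le2^N4^{-N}=2^{-N}.\qedhere
\end{equation*}
\end{proof}

\section{Proof of Theorem 3 of the main text}\label{sec:main}

\begin{proof}
The protocol makes at most $n$ runs, each chosen according to the public results of the earlier ones, so it is LOCC. Each run consumes at most $N^2$ copies.

\step{Step 1: the error.}
Conditioned on which earlier runs accepted, the input of a given run is some quantum state. By Lemma~\ref{lem:cand}(a), that run errs with probability at most $2^{1-N}$. Stored pairs are never acted on again, so the referee's tests can be postponed to the end. There they act on disjoint systems, and passing all of them amounts to the projection onto $\Phi^{\otimes L_n}$. A union bound over the runs gives
\begin{equation}
 \sum_mp_m\bigl(1-\Tr[\Phi^{\otimes m}\sigma_m]\bigr)\le2n2^{-N}.
\end{equation}
Part (i) follows from the Fuchs--van de Graaf inequality~\cite{FvdG},
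$\frac12\|\sigma_m-\Phi^{\otimes m}\|_1\le(1-\Tr[\Phi^{\otimes m}\sigma_m])^{1/2}$,
and the concavity of the square root.

\step{Step 2: the yield.}
Take $c$ and $V$ from Lemma~\ref{lem:cand}(b), and let the input be $\sigma^{\otimes n}$ with $\sigma\in V$. Once $N\ge\max\{c,k_c\}$, the candidate $c$ is on the initial list. Every run acts on fresh copies of $\sigma$, independent of the past. Hence the probability that $c$ ever aborts is at most $n2^{-N}$.

Suppose that $c$ never aborts. Then it stays on the list, so every run uses a candidate of rate at least $r_c$, and the loop stops only when fewer than $N^2$ copies remain. Each abort deletes one of the at most $N-1$ other candidates. Thus at most $(N-1)N^2+N^2=N^3$ copies are spent on aborted runs or left over. All other copies go into accepted runs, whence
\begin{equation}
 L_n\ge r_c(n-N^3)\ge r_c\bigl(n-n^{3/4}\bigr).
\end{equation}
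Since $r_c>R$, the right-hand side is at least $\ceil{Rn}$ for all $n$ beyond a threshold that does not depend on $\sigma$. This proves (ii). Finally, $n2^{-N}\to0$, so Eq.~\eqref{eq:main} follows from (i), (ii), and Eq.~\eqref{eq:readout}.
\end{proof}

\section{Proof of Theorem 4 of the main text}

\begin{proof}
If $0<R<E_d(\rho)$, Eq.~\eqref{eq:main} shows that $E_d\ge R$ on a neighborhood of $\rho$. Together with $E_d\ge0$, this means that $E_d$ is lower semicontinuous. It therefore has a minimum $\mu$ on the compact set $\bar\XX$.

\step{Upper bound.}
The error of a fixed channel on $\rho^{\otimes n}$ is continuous in $\rho$, so its suprema over $\XX$ and $\bar\XX$ agree. A rate that is uniformly achievable on $\XX$ is thus achievable at every point of $\bar\XX$, and cannot exceed $\mu$.

\step{Lower bound.}
We may assume $\mu>0$. Let $0<R<\mu$. Every point of $\bar\XX$ has a neighborhood on which Eq.~\eqref{eq:main} holds, always with the same channels $\DD_{n,R}\circ\UU_n$. Finitely many of these neighborhoods cover $\bar\XX$, so the error vanishes uniformly on $\bar\XX$.
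\end{proof}

\section{Infinite dimension and several parties}

\begin{prop}\label{prop:ext}
Theorem~\ref{thm:main} remains true when $\mathbb C^d$ is replaced by a separable Hilbert space, with the trace-norm topology on states and with $E_d$ allowed to be infinite. It also remains true for any fixed number $P\ge2$ of parties, when $\Phi$ is replaced everywhere, including in the definition of $E_d$, by the GHZ state $(\ket0^{\otimes P}+\ket1^{\otimes P})/\sqrt2$, and the bound in (i) is replaced by $\sqrt{Pn2^{-N}}$.
\end{prop}

\begin{proof}
Finite dimension was used only to find a countable set $\GG_{k,\ell}$ within which Eq.~\eqref{eq:good} can be met. For a separable space, take a dense sequence of states $\xi_i$ on $A^kB^k$. For all $i,j\ge1$, put into $\GG_{k,\ell}$ one LOCC channel that maximizes $\Tr[\Phi^{\otimes\ell}\Gamma(\xi_i)]$ to within $1/j$. For every channel $\Gamma$ and state $\xi$ we have $|\Tr[\Phi^{\otimes\ell}\Gamma(\xi-\xi_i)]|\le\|\xi-\xi_i\|_1$. Hence the supremum of $\Tr[\Phi^{\otimes\ell}\Gamma(\xi)]$ over $\GG_{k,\ell}$ equals its supremum over all LOCC channels, which is what Eq.~\eqref{eq:good} requires.

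For $P$ parties we use the GHZ basis, as in multiparty hashing~\cite{MS}:
\begin{equation}
 2^{-M/2}\sum_{x\in\FF^M}(-1)^{b\cdot x}\ket x\ket{x+a_2}\cdots\ket{x+a_P},
 \qquad a_2,\dots,a_P,b\in\FF^M .
\end{equation}
Party $i$ applies $X^\alpha Z^{\beta_i}$, where $\alpha,\beta_2,\dots,\beta_P$ are uniformly random and $\beta_1=\beta_2+\dots+\beta_P$. This multiplies the basis vector by $(-1)^{\alpha\cdot b+\sum_{i\ge2}\beta_i\cdot a_i}$, so it again erases the off-diagonal entries. When all parties apply $G$, the labels become $(Ga_2,\dots,Ga_P,Hb)$. The $Z$ measurements reveal $s$ bits of every $Ga_i$, and the parities of the $X$ outcomes reveal $s$ bits of $Hb$. The parties look for a match in $S$ for each of the $P$ strings, abort if one is missing, and otherwise apply the corresponding local Pauli corrections.

As in Sec.~\ref{sec:hash}, this routine errs with probability at most $P|S|2^{-s}$ and aborts only if the label lies outside $S^P$. Sections~\ref{sec:cand} and~\ref{sec:main} now apply with $S^P$ in place of $S\times S$ and $P2^{-N}$ in place of $2^{1-N}$.
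\end{proof}

\end{document}
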